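# Same Features, Later Recovery: Sharp Readout Thresholds in Modular Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Would a network generalize as early as a least-squares refit of its hidden features if its own head were always optimal? We show that on modular addition it would not, and we determine the gap. We consider generic features plus a Fourier component of relative strength $\theta$. On the quadratic-residue split modulo $p$, the refit generalizes once $\theta$ exceeds a sharp threshold of order $1/p$. At any fixed positive training loss, the optimal cross-entropy head has the sharp threshold $4\log\log p/\log p$. We compute this threshold at every loss level down to about $pe^{-p}$, and we prove the corresponding lower bound for random splits of any fixed density. Both thresholds are attained by a ReLU network trained with Polar updates and weight decay in both layers, starting from a zero head. Its loss stays flat, and it recovers later than its refit by a factor of order $p\log\log p/\log p$.

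## 1 Introduction

Kumar and Sankaranarayanan [1] show that a ReLU network can grok modular addition while its training cross-entropy (CE) stays nearly flat. Their one-hidden-layer experiments also display *refit-first recovery*. A ridge readout of the hidden features, fitted on the training pairs, is accurate on held-out pairs long before the network is.

Their Theorem 4.2 proves that this order of events can occur. In that proof the head is almost frozen. Its initial value is built from the training data so that the network recovers at a time chosen in advance. The lag is thus supplied by the initialization.

The experiments have no such device. In the headline runs of [1], decay gives the head a memory of about 167 updates, yet the lag exceeds 3,000 updates. One might still hope that a faster head would close the gap, so we ask the following.

> *If the head is optimal for the current features at every moment, how much more Fourier structure does the network need than the refit?*

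The answer comes from the Latin-square property of addition. The label of a held-out pair is missing from the training labels of its row and of its column. Features that depend on one operand let a readout learn which labels are missing and lower their logits. Least squares resists this, because it also penalizes logits that are too low, and the drop is of order $1/p$ of the training margin. The CE offers no such resistance, and at training margin $A$ the drop grows to about $\log A$. The Fourier component must overcome this drop.

**Our Contributions.**

- **Sharp thresholds (Theorem 4.1).** On the half-grid split of [1], we find the Fourier strength at which each readout switches from failure to success. The ratio of the two thresholds diverges at every loss level in our range.
- **A lower bound on random splits (Theorem 4.2).** At any fixed training fraction and loss, the optimal CE head has vanishing held-out accuracy on a wide range of features that the refit classifies almost perfectly.
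- **A matching trajectory (Theorem 4.3).** Under the updates of [1], both thresholds are attained on one loss plateau, with explicit recovery times. The head starts at zero. Its cumulative decay can be arbitrarily large, whereas the theory of [1] keeps it below one.

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results, and Section 5 gives their limits. The proofs are in Appendices A–C.

## 2 Related Work

**Grokking and readouts.** Grokking was reported in [2], and Fourier features that form before generalization were identified in [3]. Chou et al. [4] study the delay between representation and readout empirically.

The closest work is [1]. Its Appendix F identifies the missing-label effect for the ridge refit and for its constructed head. For Theorem 4.3 we borrow its dictionary of hidden units, four facts about that dictionary, and its idea of balancing feature decay against margin growth. The analysis of the optimal CE head, the two thresholds and the recovery times are new.

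**Kernels on modular addition.** Mohamadi et al. [5] prove sample lower bounds for permutation-equivariant kernel methods. Pracher et al. [6] and Kim [7] follow the task-aligned part of the kernel under the squared loss. In [6], generalization is modeled by a threshold on a task-aligned eigenvalue. We derive such a threshold and show that its order depends on the loss function.

**Squared loss and cross-entropy.** The two losses often give similar accuracy in practice [8]. In sufficiently overparameterized linear models they lead to the same interpolating classifier [9]. Here they give held-out accuracies near one and near zero on the same features.

**Normalized updates.** A normalized step with decoupled decay is a Frank–Wolfe step on a norm ball [10]. We use the standard descent estimate for that method [11].

## 3 Problem Setup

### 3.1 Task, model, and updates

Let $p$ be a large prime. An input $x=(a,b)\in\mathbb F_p^2$ has label $y(x)=a+b$. The table $X\in\mathbb R^{p^2\times 2p}$ holds the concatenated one-hot inputs, $Y\in\mathbb R^{p^2\times p}$ holds the one-hot labels, and $T=Y-1/p$ entrywise. The training set $S$ has size $n$ and indicator $M_{ab}$. A subscript $S$ sets all rows outside $S$ to zero.

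A network of width $m$ has features $H=\mathrm{ReLU}(XW^\top)$ and logits $f=HV^\top$. Its loss $L$ is the mean CE on $S$. The *margin* of an input is its true logit minus its largest rival logit. The updates of [1] are

$$
\begin{aligned}
W_{j+1}&=(1-\eta_W\lambda_W)W_j+\eta_W\,\mathcal N_{\rm pol}(-\nabla_WL),\\
V_{j+1}&=(1-\eta_V\lambda_V)V_j+\eta_V\,\mathcal N_F(-\nabla_VL).
\end{aligned}\tag{1}
$$

Here $\mathcal N_F$ divides by the Frobenius norm. The map $\mathcal N_{\rm pol}$ first replaces every nonzero singular value by one and then does the same. Both send $0$ to $0$, and $\mathrm{ReLU}'(0)=0$.

### 3.2 Two readouts

The logits of both readouts depend only on the Gram matrix $K=HH^\top$.

The **refit** minimizes $\|(HV^\top-T)_S\|_F^2+\tau\|V\|_F^2$. Its logits are $K\alpha$, where $\alpha$ is supported on $S$ and solves $(K\alpha)_S+\tau\alpha=T_S$.

An **equilibrium head** minimizes $nL+\|V\|_F^2/(2\beta)$ for some $\beta>0$. With the residual $R=(Y-\mathrm{softmax}\,f)_S$, it satisfies

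$$V^\top=\beta H^\top R,\qquad f=\beta KR.\tag{2}$$

The nonzero equilibrium heads are exactly the nonzero fixed points of the head update in (1), as $\lambda_V>0$ varies. Their loss is nonincreasing in $\beta$.

We describe the loss level by the *confidence*

$$A=\log\frac{p-1}{e^L-1},$$

which is the common margin over all rivals that would produce the loss $L$. A fixed positive loss corresponds to $A\sim\log p$.

### 3.3 Fourier strength

Let $P_{\rm add}$ project onto the mean-zero functions of $a+b$. The Fourier fraction $A_H$ of [1] is the share of the centered energy of $H$ that lies in this subspace. For fixed $\kappa,\kappa'>0$ and any $\theta\ge0$, put

$$K_\theta=I+\kappa XX^\top+\kappa'\mathbf 1\mathbf 1^\top+\theta P_{\rm add}.\tag{3}$$

The entries of $K_0$ depend only on how many operands two inputs share. Up to scale, $K_0$ is the Gram matrix of an infinitely wide Gaussian ReLU layer ($\kappa\approx2.9$), and also of the initial layer in [1, Theorem 4.2] ($\kappa=\kappa'=1$). Features with Gram matrix $K_\theta$ have

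$$A_H=\frac{1+\theta}{(2\kappa+1)p+1+\theta}.$$

For bounded $\theta$, it is therefore essentially the relative gain in $A_H$.

## 4 Main Theoretical Results

### 4.1 Sharp thresholds on the structured half-grid

**The split.** Let $Q$ be the set of nonzero squares in $\mathbb F_p$. As in [1, Theorem 4.1], take $S=\{(a,b):b-a\in Q\}$. Let $S^-$ be the set of pairs whose difference is a nonsquare. These are all the held-out pairs except the diagonal.

A readout **succeeds** if its margin is positive on all of $S^-$, and **fails** if its margin is negative on all of $S^-$. Its held-out accuracy is then at least $(p-1)/(p+1)$, or at most $2/(p+1)$, respectively.

> **Theorem 4.1 (Sharp thresholds).**
>
> **Parameters.** Fix $\kappa,\kappa',\tau>0$ and $\varepsilon\in(0,1)$. Let $p$ be sufficiently large, and let the features have Gram matrix $K_\theta$ for any $\theta\ge0$.
>
> **(i) Refit.** The refit fails if $\theta\le(1-\varepsilon)\theta_{\rm ref}$ and succeeds if $\theta\ge(1+\varepsilon)\theta_{\rm ref}$, where
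> $$\theta_{\rm ref}=\frac{8(1+\tau)}{p}.$$
>
> **(ii) Network.** Every equilibrium head classifies all training pairs correctly. Suppose its confidence satisfies $A\le p$. Then it fails if $\theta\le(1-\varepsilon)\theta_{\rm net}(A)$ and succeeds if $\theta\ge(1+\varepsilon)\theta_{\rm net}(A)$. The threshold is given parametrically, for $t>0$, by
> $$\theta_{\rm net}=\frac{8\kappa}{1+e^t},\qquad A=\frac{t(1+e^t)}{2\kappa}+2t+2\log\frac{2}{1+e^{-t}}.$$

**Interpretation.** The function $\theta_{\rm net}$ is decreasing. It tends to $4\kappa$ as $A\to0$, and $\theta_{\rm net}(A)\sim4\log A/A$ as $A\to\infty$.

| Training loss | $\theta_{\rm net}$, asymptotically | Order of $\theta_{\rm net}/\theta_{\rm ref}$ |
|---|---|---|
| $\log p-o(1)$ | $4\kappa$ | $p$ |
| fixed $L_*>0$ | $4\log\log p/\log p$ | $p\log\log p/\log p$ |
| about $pe^{-p}$ | $4\log p/p$ | $\log p$ |

On these features, refit-first recovery is forced throughout this range of losses. Training the head faster cannot remove it, because the head is already optimal.

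**Proof outline.** Symmetry leaves only three possible values for the one-operand part of the logits. For the refit this gives four linear equations. For the CE it gives the relation $t(1+e^t)\approx2\kappa B$ between the drop $t$ and the memorized margin $B$. A held-out label suffers the drop twice, so the Fourier component must supply a margin of $2t$. See Appendix A.

### 4.2 A lower bound on random splits

The separation does not depend on the symmetry of the half-grid.

> **Theorem 4.2 (Random split).**
>
> **Parameters and sampling.** Fix $\kappa,\kappa',\tau,L_*>0$ and $\rho,\varepsilon\in(0,1)$. Put each pair in $S$ independently with probability $\rho$. With probability $1-o(1)$ as $p\to\infty$, the following hold for features with Gram matrix $K_\theta$.
>
> **(i) Refit.** If $\theta\ge p^{-1/3}$, the refit has held-out accuracy $1-o(1)$.
>
> **(ii) Network.** The equilibrium head with training loss $L_*$ has held-out accuracy $o(1)$ whenever
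> $$\theta\le(1-\varepsilon)\,\frac{2\log\log p}{\rho\log p}.$$

**Interpretation.** At $\rho=1/2$, the bound in (ii) agrees with the sharp threshold of Theorem 4.1, including the constant.

**Proof outline.** We write down an approximate equilibrium and bound its duality gap. See Appendix B.

### 4.3 Both thresholds are attained on a loss plateau

**Idea of the construction.** Let $I_0=\{0,\dots,(p-1)/2\}$. The dictionary of [1] has $m=p^2(p-1)^2$ neurons, indexed by $(u,v,u',v')\in(\mathbb F_p^\times\times\mathbb F_p)^2$. Let $l$ and $r$ be the indicator vectors of $uI_0+v$ and $u'I_0+v'$. The corresponding row of $W_0$ is

$$m^{-1/2}\bigl(2l-\tfrac32\mathbf 1,\ 2r-\tfrac32\mathbf 1\bigr).$$

We start from $V_0=0$ and let the head move much faster than the features. The head then stays near equilibrium while the Polar steps raise $\theta$.

> **Theorem 4.3 (Recovery times).**
>
> **Parameters.** Fix $L_*>0$ and $\varepsilon\in(0,1)$, and let $p$ be sufficiently large. Use the half-grid split and the explicit decays $\lambda_W,\lambda_V>0$ of (C.1). Choose any positive rates with
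> $$\eta_V\lambda_V\le p^{-20},\qquad \eta_W\le(\eta_V\lambda_V)^2.$$
> The refit uses the half-grid penalty $\tau=\|H_S\|_F^2/(32n)$ of [1].
>
> **Window.** Run (1) from $(W_0,0)$ and put $\Lambda_j=j\eta_W\lambda_W$. The following hold at every update $j$ with $j\ge20\log p/(\eta_V\lambda_V)$ and $\Lambda_j\le(\log p)^{-2/3}$.
>
> **(i) Training fit and plateau.** All training pairs are correct, and $|L_j/L_*-1|<\varepsilon$.
>
> **(ii) Refit recovery.** The refit fails if $\Lambda_j\le(1-\varepsilon)\frac{9}{4p}$ and succeeds if $\Lambda_j\ge(1+\varepsilon)\frac{9}{4p}$.
>
> **(iii) Network recovery.** The network fails if $\Lambda_j\le(1-\varepsilon)\frac{\log\log p}{\log p}$ and succeeds if $\Lambda_j\ge(1+\varepsilon)\frac{\log\log p}{\log p}$.
>
> **(iv) Fourier growth.** $(3p+1)A_H=1+(4+o(1))\Lambda_j+O(p^{-10})$.

**Interpretation.** Neither recovery time is a parameter of the construction. Their ratio is $(\frac49+o(1))\,p\log\log p/\log p$, however fast the head is relative to the features. Both recoveries occur in a vanishing initial fraction of the window and persist to its end. The cumulative head decay over the window exceeds $p^{19}$.

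**Proof outline.** We compare the actual Gram matrix with $K_\theta$ at $\theta\approx4\Lambda_j$. A mean-square comparison suffices for the refit, but for the CE head we control every logit. We then show that the equilibrium head produces almost the same Polar step as the full addition table does. See Appendix C.

## 5 Discussion

A lead of the refit over the network need not mean that the head is undertrained. In our setting it is a property of the two loss functions, and its size is set by the level of the plateau.

The results have limits. They are asymptotic, and we make no numerical prediction for the small primes used in experiments. Theorems 4.1 and 4.2 concern the family (3), which treats all addition frequencies equally. They do not apply to the transformers of [1], whose features use few frequencies and whose refit trails the network. On random splits we prove no matching upper bound for the CE head.

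Theorem 4.3 uses polynomially small rates and one symmetric initial point, whereas [1] obtains an open set. Its dictionary uses no labels, but it has arithmetic structure and is not an iid initialization.

## AI use statement

This paper and its proofs were written by a language model. No numerical experiments were run.

---

## Appendix A. The half-grid thresholds

Implied constants in all appendices depend only on the fixed parameters of the theorem being proved. We write $\|\cdot\|_{\max}$ for the largest absolute entry.

### A.1 Symmetric tables

Let $\chi$ be the quadratic character and let $d=(p-1)/2$. Consider the group acting on inputs and classes that is generated by

$$(a,b;c)\mapsto(\sigma a+i,\sigma b+i;\sigma c+2i)\quad(\sigma\in Q,\ i\in\mathbb F_p),\qquad (a,b;c)\mapsto(-b,-a;-c).$$

It preserves $Y$ and $K_\theta$, and it acts transitively on $S$ and on $S^-$. Call an invariant table *symmetric*. The logits of both readouts are unique, and hence symmetric.

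For $a\ne b$, write a class as $c=a+b+e(b-a)$. Then $e=0$ is the true class, and

$$c-2a=(1+e)(b-a),\qquad 2b-c=(1-e)(b-a).$$

A symmetric table $R$ supported on $S$ is described by an even function $R(e)$. Suppose $\sum_eR(e)=0$. The columns of $R$ then also sum to zero. Summing over the row, the column and the class of $x=(a,b)$ gives

$$(K_\theta R)_{xc}=R_{xc}+\kappa\gamma(c-2a)+\kappa\gamma(2b-c)+\theta\xi(c-a-b),\tag{A.1}$$

where

$$\gamma(i)=\sum_{\sigma\in Q}R(\sigma i-1),\qquad \xi(i)=\frac1p\sum_{\sigma\in Q}R(\sigma i).$$

Both functions depend only on $\chi(i)$, and both sum to zero.

We use the classical identity $\sum_e\chi(e+i)\chi(e+i')=-1$ for $i\ne i'$. It implies that each of the four sign patterns of $(\chi(1+e),\chi(1-e))$ occurs for $p/4+O(1)$ values of $e$.

### A.2 Claim I: the refit

*Proof of Theorem 4.1(i).* The table $\alpha$ is symmetric, and its rows sum to zero because $T\mathbf 1=0$. Apply (A.1) to it. With $\iota(e)=1_{e=0}-1/p$, we can write $\kappa\gamma=u\chi+u_0\iota$ and $\theta\xi=v\chi+s\iota$, where

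$$u=\frac\kappa2\sum_e\alpha(e)\chi(1+e),\quad u_0=\frac{\kappa p}{2}\alpha(1),\quad v=\frac{\theta}{2p}\sum_e\alpha(e)\chi(e),\quad s=\frac\theta2\alpha(0).$$

Put $\bar s=1-s$ and $E=|u|+|u_0|+|v|$. The ridge equation is

$$(1+\tau)\alpha(e)+u[\chi(1+e)+\chi(1-e)]+u_0[\iota(1+e)+\iota(1-e)]+v\chi(e)=\bar s\,\iota(e).\tag{A.2}$$

We draw three consequences.

- Multiplying by $\chi(1+e)$ and summing gives $pu=\bar s+O(E)$.
- Multiplying by $\chi(e)$ and summing gives $(1+\tau)\sum_e\alpha(e)\chi(e)+(p-1)v=O(E)$. The two terms on the left do not have opposite signs, so $v=O(E/p)$.
- Setting $e=1$ then gives $u_0+\chi(2)u=-\bar s/p+O(E/p)$.

Hence $E=O(|\bar s|/p)$. Up to errors $O(|\bar s|/p^2)$,

$$u=\bar s/p,\qquad u_0=-(1+\chi(2))\bar s/p,\qquad v=0.$$

Setting $e=0$ in (A.2) gives $(1+\tau)\alpha(0)=\bar s(1+O(1/p))$. Thus $s$ is a nonnegative multiple of $\bar s$, and so $0<\bar s\le1$. Equation (A.2) also gives $\alpha(e)=O(1/p)$ for $e\ne0$.

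On $S^-$ the logits are, up to a common constant,

$$s\,1_{e=0}-u[\chi(1+e)+\chi(1-e)]+u_0\,1_{e=\pm1}-v\chi(e).$$

The true logit is $s-2u$, and the largest rival logit is $2u+O(\bar s/p^2)$. The margin is therefore

$$\bar s\left[\frac{\theta}{2(1+\tau)}\bigl(1+O(1/p)\bigr)-\frac4p+O(p^{-2})\right].\tag{A.3}$$

This holds uniformly for $\theta\ge0$ and bounded $\tau$, and it proves (i). ∎

### A.3 Claim II: the equilibrium head

For symmetric logits, the residual has the form $R(e)=w(1_{e=0}-\pi(e))$. Here $w=1-e^{-L}$, and $\pi$ is a probability vector on the rivals $e\ne0$. The next lemma allows an error term, which Appendix C will also need.

**Lemma A.1.** *Let $f$ be symmetric with residual $R$. Suppose that $f=\beta K_0R+sY+\mathcal E$ with $\beta>0$. Put $B=\beta w$, and assume $\delta:=\|\mathcal E\|_{\max}+B/p\le3$. Define*

$$\omega=\pi\{e:\chi(1+e)=-1\},\qquad t=2\kappa B\omega.$$

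*Then the following hold.*

1. *$\max\pi\le5e^{5\delta}/p$.*
2. *The margin is $B+s+O(\delta)$ on $S$, and $s-2t+O(\delta)$ on $S^-$.*
3. *$A=B+s+2\log\frac2{1+e^{-t}}+O(\delta)$.*
4. *$t(1+e^t)=2\kappa B\,e^{O(\delta+1/p)}$.*
5. *$\beta\langle R,f\rangle=n\,[B(B+s+O(\delta))+t^2/\kappa]$.*

*Proof.* The function $\gamma/w$ equals $\omega+\pi(1)$ on nonzero squares, $-\omega$ on nonsquares, and $-d\pi(1)$ at zero. In particular it is largest on $Q$.

At least $p/5$ rivals have the pattern $(+,+)$, so one of them, $e_*$, has $\pi(e_*)\le5/p$. On a training row, (A.1) shows that every rival satisfies

$$f(e)-f(e_*)\le B\pi(e_*)+2\|\mathcal E\|_{\max}\le5\delta.$$

This proves part 1.

It follows that $B\pi(e)=O(\delta)$, that $\kappa\beta\gamma(i)=\frac t2\chi(i)+O(\delta)$ for $i\ne0$, and that $-O(B)\le\kappa\beta\gamma(0)\le0$. Subtract $t$ from all logits. Up to errors $O(\delta)$, the logits on $S\cup S^-$ are then as follows.

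- The true class has logit $B+s$ on $S$, and $s-2t$ on $S^-$.
- A rival $e\ne\pm1$ has logit $-t$ times the number of nonsquares among $c-2a$ and $2b-c$.
- The two rivals $e=\pm1$ have logits at most the value given by that rule, and at least $-O(B)$.

Part 2 follows, since every sign pattern occurs.

Now sum the exponentials of the rival logits on a training row. The result is

$$(p-1)\Bigl(\frac{1+e^{-t}}2\Bigr)^2e^{O(\delta)}.$$

Indeed, each of the idealized exponentials is $1-O(\min(1,B))$. The $O(1)$ errors in the pattern counts therefore change the sum by a relative amount $O(\min(1,B)/p)=O(\delta)$. This proves part 3.

Restricting the sum to $\chi(1+e)=-1$ gives $\omega=e^{O(\delta+1/p)}/(1+e^t)$, which is part 4. Finally, the $\pi$-average of the rival logits is $-2t\omega+O(\delta)$, and $2t\omega B=t^2/\kappa$. This gives part 5. ∎

*Proof of Theorem 4.1(ii).* By (2) and (A.1), we have $f=\beta K_0R+sY+\mathcal E$ with $s=\theta Bd/p$. The table $\mathcal E$ vanishes on true classes, and its other entries lie in $[-\theta B/p,0]$.

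Since $\gamma$ is largest on $Q$, every training margin is at least $B+s>0$. Hence $B+s\le A\le p$. It follows that $\delta\le(1+\theta)B/p\le(B+s)/d\le3$, and Lemma A.1 applies. The margin on $S^-$ is

$$\mathfrak m=\frac B2\Bigl[\theta-\frac{4t}B+O\Bigl(\frac{1+\theta}p\Bigr)\Bigr].$$

Because $4t/B\le8\kappa$, it is positive for $\theta>10\kappa$. As $\theta_{\rm net}<4\kappa$, the theorem holds in that case. We may therefore assume $\theta\le10\kappa$, so that $\delta=O(B/p)$.

Let $\mathsf t(B)$ solve $\mathsf t(1+e^{\mathsf t})=2\kappa B$, and note that $\mathsf t(B)\le\kappa B$. Part 4 gives $t=(1+o(1))\mathsf t(B)$ uniformly. For $B\le\sqrt p$ this holds because the error factor tends to one. For larger $B$ it holds because $t-\mathsf t(B)=O(1)$ and $\mathsf t(B)\to\infty$.

Define

$$\Theta(B)=\frac{4\mathsf t(B)}B=\frac{8\kappa}{1+e^{\mathsf t(B)}},\qquad \mathcal A(B)=B+2\mathsf t(B)+2\log\frac2{1+e^{-\mathsf t(B)}}.$$

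Then $\theta_{\rm net}(A)=\Theta(B_*)$, where $\mathcal A(B_*)=A$. The function $\mathcal A$ has slope at least one. The function $\Theta$ decreases while $B\Theta(B)$ increases, so a factor $1+o(1)$ in $B$ changes $\Theta$ by a factor $1+o(1)$.

Since $\Theta(B)\ge\Theta(p)\sim4\log p/p$, the error $O(1/p)$ in $\mathfrak m$ is $o(\Theta(B))$. Parts 2 and 3 thus give

$$\mathfrak m=\tfrac B2\bigl[\theta-(1+o(1))\Theta(B)\bigr],\qquad \mathcal A(B_*)=\mathcal A(B)+\mathfrak m+o(B).$$

Suppose $\mathfrak m\le0$. The second equation gives $B_*\le(1+o(1))B$. The first then gives

$$\theta\le(1+o(1))\Theta(B)\le(1+o(1))\theta_{\rm net}(A).$$

If $\mathfrak m\ge0$, all these inequalities are reversed. The two contrapositives prove (ii). ∎

## Appendix B. The random-split theorem

### B.1 Claim I: the refit

Let $P$ project onto the functions $\varphi_1(a)+\varphi_2(b)+\varphi_3(a+b)$. For $\theta>0$ this space is the range of $K_\theta-I$. The diagonal entries of $P$ are at most $3/p$.

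Let $\mathsf M$ be the diagonal matrix with entries $M_x$. Then $P\mathsf MP-\rho P$ is a sum of independent centered matrices of norm at most $3/p$, with total variance at most $3/p$. By the matrix Bernstein inequality [12], its norm is $O(\sqrt{\log p/p})$ with probability $1-o(1)$.

On held-out rows the refit equals $u=(K_\theta-I)\alpha$. Also $(1+\tau)\alpha=\mathsf M(T-u)$ and $(K_\theta-I)T=\theta T$. Put $\Gamma=\rho\theta/(1+\tau+\rho\theta)$, and let $^+$ denote the pseudoinverse. These identities give

$$\bigl[(1+\tau)(K_\theta-I)^++P\mathsf MP\bigr](u-\Gamma T)=(1-\Gamma)(P\mathsf MP-\rho P)T.$$

The bracket is at least $\rho/2$ on the range of $P$. Hence $\|u-\Gamma T\|_F^2=O(p\log p)$.

Each held-out row with nonpositive margin contributes at least $\Gamma^2/2$ to this quantity. The error rate is thus $O(\log p/(p\Gamma^2))$, which is $o(1)$ for $\theta\ge p^{-1/3}$. This proves Theorem 4.2(i). ∎

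### B.2 Claim II: the equilibrium head

Here $\tilde O$ hides powers of $\log p$. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$. Every row, column and class contains $\rho p+\tilde O(\sqrt p)$ training pairs. Moreover, all the sums

$$\sum_cM_{a,c-a}M_{c-b,b},\qquad\sum_bM_{ab}M_{c-b,b},\qquad\sum_aM_{ab}M_{a,c-a}$$

equal $\rho^2p+\tilde O(\sqrt p)$. In each sum, all terms but one involve disjoint pairs of cells. Fix such a split.

**An approximate equilibrium.** For $B>0$ define $t,\bar\varphi,s,w,\beta$ by

$$t(\rho e^t+1-\rho)=\kappa B,\quad \bar\varphi=\rho+(1-\rho)e^{-t},\quad s=\rho\theta B,\quad \frac w{1-w}=p\bar\varphi^2e^{-B-s},\quad\beta=\frac Bw.$$

Restrict $B$ to the interval on which $\tilde L=-\log(1-w)$ lies in $[L_*/2,2L_*]$. There $B\sim\log p$ and $t\sim\log\log p$. The hypothesis on $\theta$ therefore gives $s-2t\to-\infty$.

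Only the Gram matrix matters, so take $H=[I,\sqrt\kappa X,\sqrt{\kappa'}\mathbf 1,\sqrt\theta P_{\rm add}]$. Let $\tilde V^\top$ have the following four blocks:

1. $BT_S$;
2. the entries $t(M_{a,c-a}-\rho)/\sqrt\kappa$ and $t(M_{c-b,b}-\rho)/\sqrt\kappa$;
3. zero;
4. $\sqrt\theta\rho BT$.

Its logits are

$$\tilde f_{xc}=(BM_x+s)T_{xc}+t(N_{xc}-2\rho),\qquad N_{xc}=M_{a,c-a}+M_{c-b,b}.$$

Let $\pi^0=\mathrm{softmax}\,\tilde f$. For $x\in S$ and $c\ne y(x)$, the counts give, up to factors $1+\tilde O(p^{-1/2})$,

$$1-\pi^0_{x,y(x)}=w,\qquad\pi^0_{xc}=\frac{w\,e^{-t(2-N_{xc})}}{p\bar\varphi^2}.$$

In particular, $1/\pi^0_{xc}=\tilde O(p)$ for all $x\in S$ and all $c$. Summing along row $a$, and omitting errors $\tilde O(p^{-1/2})$,

$$\sum_bM_{ab}(Y-\pi^0)_{(a,b),c}=w\Bigl[M_{a,c-a}-\frac{\rho\,e^{-t(1-M_{a,c-a})}}{\bar\varphi}\Bigr]=\frac{t\,(M_{a,c-a}-\rho)}{\kappa\beta}.\tag{B.1}$$

The analogous identity holds along columns.

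Summing (B.1) over $a$ shows that $\epsilon_c=\sum_{x\in S}(Y-\pi^0)_{xc}$ is $\tilde O(\sqrt p)$. Also $\sum_c\epsilon_c=0$. Put $\tilde\pi_{xc}=\pi^0_{xc}+\epsilon_c/n$ and $\tilde R=(Y-\tilde\pi)_S$. Each $\tilde\pi_x$ is a probability vector, equal to $\pi_x^0$ up to factors $1+\tilde O(p^{-1/2})$. The columns of $\tilde R$ sum to zero, and (B.1) still holds with $\tilde\pi$ in place of $\pi^0$.

**The duality gap.** Completing the square shows that, for every head $V$,

$$nL(V)+\frac{\|V\|_F^2}{2\beta}=\sum_{x\in S}\mathrm{KL}(\tilde\pi_x\,\|\,\mathrm{softmax}f_x)+\frac{\|V^\top-\beta H^\top\tilde R\|_F^2}{2\beta}+\text{const}.\tag{B.2}$$

At $V=\tilde V$, each divergence is $\tilde O(1/p)$ by the chi-squared bound. Each block of $\tilde V^\top-\beta H^\top\tilde R$ has squared norm $\tilde O(p)$:

1. The rows of $\tilde R-wT_S$ have norm $\tilde O(p^{-1/2})$.
2. The $2p^2$ entries are $\tilde O(p^{-1/2})$, by (B.1).
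3. The block vanishes.
4. Use the first block and $\|P_{\rm add}T_S-\rho T\|_F^2=\tilde O(p)$, which follows from the class counts.

The two nonnegative terms on the right of (B.2) thus total $\tilde O(p)$ at $\tilde V$, and hence also at the minimizer $V^*$. Writing $f^*$ for its logits,

$$\|V^*-\tilde V\|_F^2=\tilde O(p),\qquad\sum_{x\in S}\mathrm{KL}(\tilde\pi_x\,\|\,\mathrm{softmax}f^*_x)=\tilde O(p).\tag{B.3}$$

The objectives of $V^*$ and $\tilde V$ differ by $\tilde O(p)$. Since $\|\tilde V\|_F=\tilde O(p)$, their penalties differ by $\tilde O(p^{3/2})$. So $L(V^*)=\tilde L+o(1)$. By monotonicity of the loss in $\beta$ and continuity of $B\mapsto\beta$, the equilibrium head with loss $L_*$ arises from some $B$ in our interval.

**Held-out failure.** Write $f^*_{xc}-\tilde f_{xc}=o_c+\mathcal E_{xc}$, where the class offset $o_c$ comes from the third block. By (B.3), $\mathcal E$ is a sum of three kinds of terms:

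- a table supported on $S$, with squared norm $\tilde O(p)$;
- a function of $(a,c)$ and a function of $(b,c)$, each with sum of squares $\tilde O(p)$;
- a function of $(y(x),c)$, with sum of squares $\tilde O(1)$.

Let $c,c'$ be independent uniform classes. Then $\mathcal E_{xc}\to0$ in probability when $x$ is uniform on $S$ or on its complement. Likewise $\mathcal E_{x,y(x)}\to0$ in probability for a uniform held-out $x$.

Pinsker's inequality, (B.3) and $1/\pi^0_{xc}=\tilde O(p)$ show that $(\mathrm{softmax}f^*_x)_c/\pi^0_{xc}\to1$ in probability for uniform $x\in S$. Comparing $c$ with $c'$ gives $o_c-o_{c'}\to0$ in probability.

The label of a uniform held-out $x$ is almost uniform. For such $x$ we conclude that

$$f^*_{x,y(x)}-f^*_{xc}-(s-tN_{xc})\to0\quad\text{in probability}.$$

For every $x$, a fraction $\rho^2+o(1)$ of the classes have $N_{xc}=2$. Since $s-2t\to-\infty$, all but a fraction $o(1)$ of the held-out inputs have a rival that beats the true class. This proves Theorem 4.2(ii). ∎

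## Appendix C. The training trajectory

### C.1 Conventions and quoted facts

Here $\kappa=\kappa'=1$. Let $\mathbb E$ average over neurons, and write $[\![v]\!]=(\mathbb E\|v\|^2)^{1/2}$. Put $\mu=(p+1)/(2p)$ and $q=\mu/2$. For a neuron with masks $l,r$, put

$$l^\circ=l-\mu,\qquad r^\circ=r-\mu,\qquad g_{ab}=l_ar_b,\qquad g^\circ_{ab}=l^\circ_ar^\circ_b.$$

For a matrix $Z$ with rows $\zeta^\top/\sqrt m$, write $\zeta_x=(X\zeta)_x$ and define

$$C^Z_{xx'}=q^{-2}\,\mathbb E[g_x\zeta_xg_{x'}].$$

Let $\Phi$ have rows $\phi^\top/\sqrt m$, where $\phi=X^\top\mathrm{diag}(g)TT^\top g$, and let $U=\mathcal N_{\rm pol}(\Phi)$. For each of the $p+1$ directions $\ell$ in $\mathbb F_p^2$, let $P_\ell$ project onto the mean-zero functions that are constant along $\ell$. One of these projectors is $P_{\rm add}$.

The following facts hold for $p\ge64$ and do not involve the split. They are proved in [1, Appendix F], in the lemmas titled *Dictionary identities*, *Own covariance and bounds on $c_R(p)$*, *Reference direction*, *Cross kernel and leakage* and *Anchored Polar estimate*.

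- **(D1)** The masks $l,r$ are independent, each with mean $\mu\mathbf 1$ and covariance $q(I-\mathbf 1\mathbf 1^\top/p)$. Hence $\mathbb E gg^\top=q^2K_0$.
- **(D2)** $\sqrt m\,\|XU^\top\|_{\max}<4$.
- **(D3)** $C^U$ equals $\sum_\ell c_\ell P_\ell$ plus a multiple of $\mathbf 1\mathbf 1^\top$. Here $2/3<c_{\rm add}<7$ and $\sum_{\ell\ne{\rm add}}c_\ell^2=O(1)$.
- **(D4)** If the rows of $F$ lie in the row space of $X$, then $\|\mathcal N_{\rm pol}(F)-U\|_F=O(\|F-\Phi\|_F/p^2)$.

The decays in Theorem 4.3 are

$$\lambda_W=k:=\frac{c_{\rm add}}2,\qquad\lambda_V=\frac q{A_0\sqrt n},\qquad\text{where } A_0=\log\frac p{4(e^{L_*}-1)}.\tag{C.1}$$

The group of Appendix A also permutes the neurons and the input coordinates. We call a matrix symmetric if it is invariant under the simultaneous action on both of its indices. The matrices $W_0$, $V_0$ and $U$ are symmetric. The updates (1) commute with these permutations, so the whole trajectory is symmetric.

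We need three elementary estimates. Put $\bar M_{ab}=M_{ab}-\frac12$, and let $\hat\varphi(i)=p^{-1}\sum_a\varphi(a)e^{-2\pi\mathrm i\,ia/p}$.

**(E1)** If $1/s_1+1/s_2+1/s_3=2$, then

$$\Bigl|\sum_{a,b}\bar M_{ab}\varphi_1(a)\varphi_2(b)\varphi_3(a+b)\Bigr|\le p^{3/2}\|\hat\varphi_1\|_{s_1}\|\hat\varphi_2\|_{s_2}\|\hat\varphi_3\|_{s_3}.$$

To see this, expand in characters. Summing over $a$ with $b-a$ fixed gives a factor $p$ and forces $i_1+i_2+2i_3=0$. The remaining sum is at most $(\sqrt p+1)/2$ in modulus, by the Gauss sum. Now apply Young's inequality.

A mask is an affine image of an interval. Whether centered or not, it has $\|\hat\varphi\|_1=O(\log p)$ and $\|\hat\varphi\|_{4/3}=O(1)$. The exponents $(2,1,2)$ therefore show that, for such $\varphi$, the matrix $(\bar M_{a,c-a}\varphi(c-a))_{a,c}$ has operator norm $O(\sqrt p\log p)$.

**(E2)** For every mask $r$ and every $i$, $\sum_ar_{2a+i}\,r_a^\circ=O(1)$.

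After an affine change of variable, $\sum_ar_{2a+i}r_a$ counts the members of $\{0,2,\dots,p-1\}$ in a cyclic interval of length $(p+1)/2$. This count is $p/4+O(1)$, and so is $\mu\sum_ar_a$.

**(E3)** Suppose $\Xi$ is symmetric, its columns are indexed by classes, and its rows sum to zero. Then $\|\Xi\|_{\rm op}\le\|\Xi\|_F/\sqrt d$.

Indeed, $\Xi^\top\Xi$ is circulant, kills constants, and is invariant under dilation by $Q$. Its nonzero eigenvalues therefore have multiplicity at least $d$.

**Admissible states.** Call $W=\nu(W_0+Z)$, with $\nu=1/(1+kz)$, *admissible* if $Z$ is symmetric and

$$\|Z\|_F\le z\le4(\log p)^{-2/3},\qquad\|Z-zU\|_F\le\Delta:=z(\log p)^{-1/2}+p^{-10}.$$

Note that $z^2=O(\Delta)$ and $\Delta\log p=o(1)$.

At such a state put $h_x=\mathrm{ReLU}(2l_a+2r_b-3+\zeta_x)$. The rescaled table $\bar H=H/(\nu q)$ has Gram matrix $K^Z=q^{-2}\mathbb E hh^\top$. Translation symmetry gives $\mathbb E\zeta_x^2\le2\|Z\|_F^2/p$ for every $x$. The initial preactivations lie in $\{1,-1,-3\}$, so

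$$|h_x-g_x|\le|\zeta_x|,\qquad|h_x-g_x-g_x\zeta_x|\le\zeta_x^2,\qquad|1_{h_x>0}-g_x|\le|\zeta_x|.\tag{C.2}$$

### C.2 Claim I: the equilibrium head at an admissible state

**Lemma C.1.** *Let $W$ be admissible. Let $\bar R=Y_S-\Pi$ be symmetric and supported on $S$, with $\bar R(e)=1_{e=0}-\pi(e)$. Suppose $\pi$ is a probability vector on the rivals with $\max\pi\le12/p$. Then*

$$\|K^Z\bar R-K_0\bar R-2kzY\|_{\max}=O(\Delta).$$

*Proof.* By (C.2), $K^Z=K_0+C^Z+(C^Z)^\top+O(z^2/p)$ entrywise. The columns of $\bar R$ have $\ell_1$ norm $2d$, so the remainder contributes $O(z^2)$. Put $Z'=Z-zU$, so that $C^Z=zC^U+C^{Z'}$.

*The main term.* A line in a direction $\ell\ne{\rm add}$ meets each class once. Hence $P_\ell\bar R=O(1/p)$ entrywise. Also $P_{\rm add}\bar R=Y/2+O(1/p)$. By (D3) and Cauchy–Schwarz, $\sum_{\ell\ne{\rm add}}|c_\ell|=O(\sqrt p)$. Therefore

$$2zC^U\bar R=2kzY+O(zp^{-1/2}).$$

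*The term $C^{Z'}\bar R$.* Its $(x,c)$ entry is $q^{-2}\mathbb E[g_x\zeta'_x(\bar R^\top g)_c]$. The table $K_0\bar R$ has bounded entries, so (D1) gives $\mathbb E(\bar R^\top g)_c^2=O(p)$. Since $\mathbb E\zeta_x'^2\le2\Delta^2/p$, the entry is $O(\Delta)$.

*The term $(C^{Z'})^\top\bar R$.* Fix $x=(a,b)$ and $c$. The entry is unchanged under $(x,c)\mapsto(x+(i,i),c+2i)$. Averaging over $i$ shows that it equals

$$\frac1{pq^2}\,\mathbb E\bigl\langle\zeta',X^\top\mathrm{diag}(g)\bar R\psi\bigr\rangle,\qquad\psi(c+2i)=l_{a+i}r_{b+i}.$$

It suffices to prove that $[\![X^\top\mathrm{diag}(g)\bar R\psi]\!]=O(p)$. We treat the first $p$ coordinates; the others follow by exchanging the operands.

These coordinates form the vector $\mathrm{diag}(l)N\psi$, where

$$N_{a'c'}=\sum_{b'}r_{b'}\bar R_{(a',b'),c'}.$$

The matrix $N$ depends only on $r$, has bounded entries, and kills constants. Write $\psi=\psi_1+\mu\psi_2+\mu^2$, with $\psi_1(c+2i)=l^\circ_{a+i}r_{b+i}$ and $\psi_2(c+2i)=r^\circ_{b+i}$.

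Averaging first over $l$, (D1) gives $\mathbb E\|N\psi_1\|^2\le\mathbb E\|N\|_F^2=O(p^2)$. Next,

$$(N\psi_2)_{a'}=\frac12\sum_{b'}r_{b'}\psi_2(a'+b')+\sum_{b'}\bar M_{a'b'}r_{b'}\psi_2(a'+b')-\sum_{b'}r_{b'}(\Pi\psi_2)_{a'b'}.$$

The first sum is $O(1)$ by (E2). The second has Euclidean norm $O(p)$ in $a'$, by (E1) with exponents $(2,\frac43,\frac43)$. For the third, (D1) gives $\mathbb E(\Pi\psi_2)_{a'b'}^2=O(1/p)$. By Cauchy–Schwarz, each of its $p$ coordinates then has mean square $O(p)$. Thus $[\![N\psi]\!]=O(p)$. ∎

**Lemma C.2.** *At an admissible state there is an equilibrium head $V^*$ with $\|V^*\|_F=1/\lambda_V$. It satisfies*

$$\max\pi\le6/p,\qquad B\sim\log p,\qquad t\sim\log\log p,\qquad L=L_*+o(1).$$

*Its margin is $A_0+o(1)$ on $S$, and $2kzB-2t+o(1)$ on $S^-$.*

*Proof.* Parametrize the equilibrium heads by $f=\beta K^ZR$, so that the parameter in (2) is $\beta'=\beta/(\nu q)^2$. They depend continuously on $\beta$. Let $(0,\beta_1)$ be the maximal interval on which

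$$\max\pi<12/p,\qquad B<2A_0,\qquad\|V\|_F<1/\lambda_V.$$

It is nonempty, since $V\to0$ as $\beta\to0$.

On this interval, and at $\beta_1$ if it is finite, Lemma C.1 lets us apply Lemma A.1 with $s=2kzB$ and $\delta=o(1)$. Part 1 gives $\max\pi\le6/p$. By (2), $(\nu q)^2\|V\|_F^2=\beta\langle R,f\rangle$. Part 5 therefore gives

$$B^2(1+2kz)+t^2+o(B)=\nu^2A_0^2\,\lambda_V^2\|V\|_F^2.\tag{C.3}$$

Hence $B\le A_0+o(1)$. By part 3, $w$ is bounded away from zero on the interval, so $\beta_1<\infty$. The first two inequalities remain strict at $\beta_1$. Thus $\|V\|_F=1/\lambda_V$ there, and we take this head as $V^*$.

Part 4 gives $t=O(\log\log p)$. So (C.3) gives $B\sim A_0$, and part 4 then gives $t\sim\log\log p$. Now multiply (C.3) by $1+2kz$, and use $\nu^2(1+2kz)=1+O(z^2)$ and $A_0z^2=o(1)$. This yields $B+s=A_0+o(1)$.

By part 3, $A=A_0+\log4+o(1)$, which means $L=L_*+o(1)$. The margins follow from part 2. ∎

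### C.3 Claim II: the direction of the feature step

**Lemma C.3.** *If $W$ is admissible and $\|V-V^*\|_F\le p^{-7}$, then*

$$\|\mathcal N_{\rm pol}(-\nabla_WL(W,V))-U\|_F\le(\log p)^{-1/2}.$$

*Proof.* First take $V=V^*$, and put $\bar R=R/w$ and $D_x=1_{h_x>0}$. By (2), the row of $-\nabla_WL$ for a given neuron is

$$\frac{\beta'\nu w^2}{n\sqrt m}\,X^\top\mathrm{diag}(D)\bar R\bar R^\top h,\qquad \text{with } \beta'\nu w^2\asymp\log p.$$

We turn $X^\top\mathrm{diag}(D)\bar R\bar R^\top h$ into $\phi/4$ in six steps, and measure each change by $[\![\cdot]\!]$. We use $\|X\|_{\rm op}=\sqrt{2p}$. The row and column $\ell_1$ norms of $\bar R$ give $\|\bar R\|_{\rm op}\le\sqrt{2p}$.

1. **Replace $h$ by $g$.** By (C.2), $[\![h-g]\!]\le\sqrt{2p}\,z$. The change is $O(p^2z)$.

2. **Replace $D$ by $g$.** The entries of $\bar R\bar R^\top g$ are at most $2p$ in modulus, and $[\![D-g]\!]\le\sqrt{2p}\,z$. The change is $O(p^2z)$.

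3. **Replace the rightmost $g$ by $g^\circ$.** We have $g_{ab}-g^\circ_{ab}=\mu l_a^\circ+\mu r_b^\circ+\mu^2$, and $\bar R^\top$ kills constants. It acts on $l^\circ$ and $r^\circ$ through the matrices $\gamma(c-2a)/w$ and $\gamma(2b-c)/w$. These have Frobenius norm $O(p\omega+\sqrt p)$. By (D1), the change is $O(p^2\omega+p^{3/2})$.

4. **Replace $\bar R\bar R^\top$ by $T_ST_S^\top$.** Since $\|\bar R-T_S\|_F=O(\sqrt p)$, the difference has Frobenius norm $O(p)$. Also $\mathbb E g^\circ g^{\circ\top}\preceq I$. The change is $O(p^{3/2})$.

5. **Replace the left factor $T_S$ by $T/2$.** Put $\tilde T=T_S-T/2$. By (E1), $X^\top\mathrm{diag}(g)\tilde T$ has operator norm $O(\sqrt p\log p)$. Also $[\![T_S^\top g^\circ]\!]\le p$. The change is $O(p^{3/2}\log p)$.

6. **Replace the right factor $T_S^\top$ by $T^\top/2$.** The first $p$ coordinates of $X^\top\mathrm{diag}(g)T\tilde T^\top g^\circ$ have the form $\mathrm{diag}(l)N_1N_2l^\circ$, where $N_1$ and $N_2$ depend only on $r$. Here $\|N_1\|_F\le p$, and $\|N_2\|_{\rm op}=O(\sqrt p\log p)$ by (E1). Averaging over $l$ bounds the change by $O(p^{3/2}\log p)$. The other coordinates are handled in the same way.

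The result is $\phi/4$, because $T^\top g^\circ=T^\top g$.

Passing from $V^*$ to $V$ changes the gradient by $O(p^{-7}/\lambda_V)=O(p^{-5})$. This is negligible, since the scalar $\beta'\nu w^2/n$ is of order $p^{-2}\log p$.

The map $\mathcal N_{\rm pol}$ ignores positive scalars. So (D4) bounds the direction error by $O(z+\omega+p^{-1/2}\log p)$. Since $\omega=t/(2B)$, this is $O((\log p)^{-2/3})$. ∎

### C.4 Claim III: the refit and the Fourier fraction

**Lemma C.4.** *At an admissible state put $\theta=4kz$. The refit's margin on $S^-$ is (A.3) up to an error $O(\Delta)$, with $\tau=1/8+o(1)$. Moreover, $(3p+1)A_H=1+\theta+O(\Delta)$.*

*Proof.* By (D2), no gate changes between $W_0$ and $W_0+zU$. Hence

$$\bar H=H_z+G,\qquad H_z=H^{(0)}+zH^{(1)},$$

where $H^{(0)}H^{(0)\top}=K_0$, $H^{(1)}H^{(0)\top}=C^U$ and $\|H^{(1)}\|_F=O(\sqrt p)$. Since ReLU is 1-Lipschitz, $\|G\|_F=O(\sqrt p\,\Delta)$.

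It follows that $\|P_{\rm add}\bar H\|_F^2=(p-1)(1+\theta)+O(p\Delta)$. The centered energy is $(p-1)(3p+1)(1+O(zp^{-1/2}))$. This proves the formula for $A_H$.

The refit is invariant under rescaling of the features, so we work with $\bar H$. The diagonal entries of $K_0$ equal $4$, so its penalty is $\tau=1/8+o(1)$.

*A trial solution.* Let $\alpha$ be the solution from Appendix A.2 for $K_\theta$ and this $\tau$. Then

$$\bar HH_z^\top\alpha=K_\theta\alpha+\mathcal E,\qquad \mathcal E=2z\sum_{\ell\ne{\rm add}}c_\ell P_\ell\alpha+z^2H^{(1)}H^{(1)\top}\alpha+GH_z^\top\alpha.$$

The entries of each $P_\ell\alpha$ in the sum are $O(1/p)$. By orthogonality and (D3), the sum has Frobenius norm $O(\sqrt p)$.

Next, $\|\alpha\|_F=O(p)$, so $\|\alpha\|_{\rm op}=O(\sqrt p)$ by (E3). Hence $\|H^{(1)\top}\alpha\|_F=O(p)$. The ridge equation gives $\|H^{(0)\top}\alpha\|_F^2\le\langle\alpha,T_S\rangle=O(p^2)$. By (E3), both of these matrices have operator norm $O(\sqrt p)$. Altogether,

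$$\|\mathcal E\|_F+\|G^\top\alpha\|_F=O(p\Delta).$$

*The correction.* Let $\hat V$ be the refit, and put $\Xi=\hat V^\top-H_z^\top\alpha$. The normal equations give

$$(\bar H_S^\top\bar H_S+\tau I)\,\Xi=\tau G^\top\alpha-\bar H_S^\top\mathcal E.$$

Pairing with $\Xi$ shows that $\|\bar H_S\Xi\|_F+\|\Xi\|_F=O(p\Delta)$.

We extend this bound to the whole grid. Split $\bar H\Xi$ into the projection of $H^{(0)}\Xi$ onto the functions $\varphi_1(a)+\varphi_2(b)$, and a remainder. The remainder has norm $O(\|\Xi\|_F)$. This holds because $K_0=I$ on the orthogonal complement of those functions, and because (E3) gives $\|(\bar H-H^{(0)})\Xi\|_F=O(z\|\Xi\|_F)$.

For $\varphi=\varphi_1(a)+\varphi_2(b)$ with $\varphi_2$ centered, the Gauss sum bound gives

$$\|\varphi_S\|^2\ge(d-\sqrt p)(\|\varphi_1\|^2+\|\varphi_2\|^2)\ge\|\varphi\|^2/3.$$

Hence $\|\bar H\Xi\|_F=O(p\Delta)$.

The refit's logits therefore differ from $K_\theta\alpha$ by $O(p\Delta)$ in Frobenius norm. By symmetry, the $n$ rows in $S^-$ have errors of equal norm. Each is thus $O(\Delta)$. ∎

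### C.5 Assembly

*Proof of Theorem 4.3.* Put $d_V=\eta_V\lambda_V$ and $j_0=\lceil20\log p/d_V\rceil$. Put also

$$\nu_j=(1-\eta_Wk)^j,\qquad z_j=(\nu_j^{-1}-1)/k.$$

Write $W_j=\nu_j(W_0+Z_j)$. The feature update becomes

$$Z_{j+1}=Z_j+(z_{j+1}-z_j)\,\mathcal N_{\rm pol}(-\nabla_WL(W_j,V_j)).\tag{C.4}$$

Thus $\|Z_j\|_F\le z_j$. Up to the end of the window, $kz_j=(1+o(1))\Lambda_j$. Since $k>1/3$, this gives $z_j\le4(\log p)^{-2/3}$.

**The head stays nearly optimal.** Let $\mathcal B$ be the Frobenius ball of radius $1/\lambda_V=O(p\log p)$. The head update moves $V_j$ a fraction $d_V$ of the way to a minimizer of the linearized loss on $\mathcal B$. In particular $V_j\in\mathcal B$.

The rows of $H$ have norm at most one, so $L$ is convex and 1-smooth in $V$. A feature update has norm $O(\eta_W\sqrt p)$. It changes the loss by $O(\eta_W\sqrt p/\lambda_V)$, uniformly on $\mathcal B$.

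Let $\mathrm{gap}_j=L(W_j,V_j)-\min_{\mathcal B}L(W_j,\cdot)$. Convexity and smoothness give

$$\mathrm{gap}_{j+1}\le(1-d_V)\,\mathrm{gap}_j+O\bigl(d_V^2/\lambda_V^2+\eta_W\sqrt p/\lambda_V\bigr)\le(1-d_V)\,\mathrm{gap}_j+d_V^2p^3.$$

Since $\mathrm{gap}_0\le\log p$, we get $\mathrm{gap}_j\le2p^{-17}$ for $j\ge j_0$.

Suppose that $j\ge j_0$ and that $W_j$ is admissible. Let $V^*$ be the head of Lemma C.2. The objective it minimizes is $1/\beta'$-strongly convex, and $\|V_j\|_F\le\|V^*\|_F$. Since $\beta'=O(\log p)$,

$$\|V_j-V^*\|_F^2\le2n\beta'\,\mathrm{gap}_j\le p^{-14}.\tag{C.5}$$

**Every state is admissible.** For $j\le j_0$ we have $\|Z_j-z_jU\|_F\le2z_{j_0}\le p^{-10}$. If $j\ge j_0$ and $W_j$ is admissible, then (C.5) and Lemma C.3 apply. By (C.4), the distance $\|Z_j-z_jU\|_F$ grows by at most $(z_{j+1}-z_j)(\log p)^{-1/2}$ in the next update. Induction gives admissibility up to the end of the window.

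**Conclusions.** By (C.5), on the window each actual logit is within $p^{-7}$ of the corresponding logit of $V^*$. Lemma C.2 gives (i). It also gives the margin on $S^-$ as

$$2(1+o(1))\Lambda_j\log p-2(1+o(1))\log\log p,$$

which proves (iii).

Lemma C.4 gives (iv). Finally, insert $\theta=(4+o(1))\Lambda_j$, $\tau=1/8+o(1)$ and $\bar s=1-o(1)$ into (A.3). By Lemma C.4, the refit's margin on $S^-$ is

$$(1+o(1))\frac{16}9\Lambda_j-(1+o(1))\frac4p.$$

This proves (ii). ∎

## References

1. A. Kumar and K. Sankaranarayanan. Flat loss, evolving features: Grokking in modular addition. arXiv:2610.22593, 2026.
2. A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
3. N. Nanda, L. Chan, T. Lieberum, J. Smith and J. Steinhardt. Progress measures for grokking via mechanistic interpretability. ICLR, 2023.
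4. C.-N. Chou, O. Uzdelewicz, N.-C. Chiu, Y.-Y. Yang and S. Chung. Two speeds of learning: A representation-readout decomposition of grokking and double descent. arXiv:2605.27078, 2026.
5. M. A. Mohamadi, Z. Li, L. Wu and D. J. Sutherland. Why do you grok? A theoretical analysis on grokking modular addition. ICML, 2024.
6. L. Pracher, P. de Jong, O. Lieshaus, A. Jeffares and S. Rulands. A spectral theory of grokking: Weight decay induces feature learning. arXiv:2609.26679, 2026.
7. T. Kim. Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
8. L. Hui and M. Belkin. Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. ICLR, 2021.
9. K. Wang, V. Muthukumar and C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. NeurIPS, 2021.
10. T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls and V. Cevher. Training deep learning models with norm-constrained LMOs. ICML, 2025.
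11. M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.
12. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
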